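# Almost Perfect Predictions Can Be Worthless: The Accuracy–Utility Landscape of Large Random Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategic decision-focused learning, a leader commits to the optimal strategy of a predicted game, and a follower responds in the true one. Examples show that a more accurate prediction can lower the leader's utility. We compute the dependence of utility on accuracy in $N\times N$ Gaussian games, with exact leading constants. When the players' payoffs are independent, perfect knowledge is worth $(1+o(1))\sqrt{(1+\sqrt2)\ln N}$. The least-squares prediction keeps a vanishing fraction of this value, however small its nonzero error. For every payoff correlation below $1/\sqrt2$, its limiting utility is nonincreasing in accuracy, and it is strictly decreasing on an open set of parameters. We also compute the utility of the best end-to-end predictor. With independent payoffs, it keeps at least 91% of the perfect-knowledge value, even if the features explain only a fraction $N^{-o(1)}$ of the variance.

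## 1 Introduction

A decision maker with a linear objective loses nothing by replacing an unknown state with its conditional mean [2]. This fails when an opponent who knows the state reacts to the decision. Handina, Diao, Wierman and Mazumdar [1] formalize that situation as *strategic decision-focused learning* (SDFL). They compare *predict-then-optimize* (PTO), which fits a predictor for accuracy, with *end-to-end* (ETE) learning, which fits it for realized utility.

Their Proposition 3.2 exhibits one game in which the worse of two predictions earns more. Their Theorem 3.7 shows that, in a class of large games, a uniformly sampled strategy is often near a best-response boundary. They remark that this theorem does not bound utilities. It also does not concern the strategy that the leader actually plays. This leads to our question:

> *In a typical large game, how much utility does a prediction of a given accuracy deliver, and how much could it deliver?*

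**Our contributions.** We answer both parts for Gaussian games with payoff correlation $\tau$.

**(C1) The value of perfect prediction.** We determine the Stackelberg value and the shape of the optimal commitment (Theorem 3.1). There are four phases, separated by $\tau=\pm\sin(\pi/8)$ and $\tau=\sin(\pi/4)$. At $\tau=0$, half of the mass sits on one action and the rest is spread over a diverging number of actions.

**(C2) The PTO landscape.** We compute the limiting utility of PTO (Theorem 3.2). For $\tau<1/\sqrt2$, it never improves with accuracy and never beats the best strategy chosen without looking at the game. For $\tau<\sin(\pi/8)$, the loss persists when the error tends to zero arbitrarily fast. Uniform payoffs show the same collapse (Theorem 3.4).

**(C3) The ETE landscape.** We compute the optimal utility over all predictors (Theorem 4.1). It can be approached by editing boundedly many columns of the least-squares prediction.

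**(C4) The information needed.** At $\tau=0$, features that explain a fraction $N^{-\gamma}$ of the variance, $0<\gamma<1$, are worth $(1+o(1))\sqrt{2(1-\gamma)\ln N}$ (Theorem 4.2).

### 1.1 Related work

Training for the defender's utility in security games goes back to Perrault et al. [3]. Optimal commitments solve linear programs over best-response regions [4, 5], and they are known to be fragile. Muthukumar and Sahai [7] study fragility when the follower observes the commitment imperfectly. Bayesian [8] and robust [9] commitments are designed to protect against uncertainty about the follower.

The closest result is that of Bulinski, White and Nguyen [6]. They show that the optimal commitment of a generic game is either pure, or admits a second best response that hurts the leader. Their quantitative bound is for games of fixed size. For $\tau<\sin(\pi/8)$, we show that large games fall on the unstable side with a diverging number of ties, and we compute the resulting loss.

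**Random games.** Correlated Gaussian payoffs are a standard model for studying Nash equilibria [11, 12]. Cosson and Massoulié [13] determine the order of the value of Gaussian zero-sum games. The truncated norm in our inequality (3) also appears in their analysis. Letchford, Korzhyk and Conitzer [14] measure the value of commitment on randomly drawn games. We know of no earlier asymptotic formula for the mixed commitment value of general-sum Gaussian games, even with perfect information.

**Inducing a commitment.** Birmpas et al. [10] characterize the commitments that false follower payoffs can induce. We borrow their idea of a follower who threatens to minimize the leader's payoff. Our variant changes only a few columns.

## 2 Problem Formulation

Write $\Delta$ for the probability simplex in $\mathbb R^N$, $M_j$ for column $j$ of a matrix $M$, and $\|\cdot\|$ for the Euclidean norm. "Whp" means with probability tending to one as $N\to\infty$. Throughout,
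$$L=\sqrt{2\ln N},\qquad c=\sqrt2-1,\qquad \kappa=\tfrac{1+\sqrt2}{2},\qquad t_0=\sin\tfrac{\pi}{8}\approx0.383 .$$

### 2.1 Committing to a Prediction

The leader's payoff matrix is $A$. The exogenous state is the follower's payoff matrix $B$. Both are $N\times N$. A *strong Stackelberg equilibrium* (SSE) is a pair $(\alpha,j)$ that maximizes $\alpha^\top A_j$ subject to $\alpha\in\Delta$ and $j\in\arg\max_l\alpha^\top B_l$.

The leader observes $A$ and features $X$. A *predictor* $f$ is a measurable map from these observations to a matrix. The leader commits to an SSE strategy $\alpha$ of $(A,f(A,X))$, and the follower plays a best response $J$ under $B$, breaking ties in the leader's favor. The SDFL objective of [1] is
$$\mathcal U(f)=\mathbb E\big[\alpha^\top A_J\big].$$

### 2.2 Gaussian Instantiation

**Definition 2.1 (Gaussian game).** Let $A,X,W$ be independent matrices with i.i.d. standard normal entries, and let
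$$B=\tau_NA+\sigma_NX+\nu_NW,\qquad \tau_N^2+\sigma_N^2+\nu_N^2=1,\quad \sigma_N>0,\quad \nu_N\ge0 .$$
We assume $(\tau_N,\sigma_N,\nu_N)\to(\tau,\sigma,\nu)$, with $\sigma>0$ except in Theorem 4.2. The *accuracy* is $\rho_N=\sqrt{1-\nu_N^2}$, with limit $\rho$.

PTO uses the conditional mean $\hat B=\tau_NA+\sigma_NX$. By the symmetry of $W$, this predictor minimizes the expected error in every norm. Its error is $\nu_NW$, so a larger $\rho_N$ means greater accuracy under every metric considered in [1]. The losses below therefore cannot be blamed on a poor fit or a poor choice of metric.

## 3 What Accuracy Buys in Large Games

Our limits come from a three-dimensional convex program:
$$F(\tau,\sigma)=\max\big\{z_1:\ q\in[0,1],\ z\in\mathbb R^2,\ \ \|z\|\le1+cq,\ \ \tau z_1+\sigma z_2\ge q\big\}.\tag{1}$$
Here $q$ stands for $\|\alpha\|$, and $z$ stands for $(\alpha^\top A_j,\alpha^\top X_j)/L$ at the column $j$ that the leader wants to induce.

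The first constraint describes what the leader can reach. She can put mass $q$ on an entry of size $\sqrt2L$, the largest in the matrix, and spread the rest over entries of size $L$ in the same column. The second constraint says that this column must beat the others, the best of which pays the follower about $qL$.

We begin with perfect prediction. Define $v$ and $p$ on $(-1,1)$ as follows.

| Range of $t$ | $v(t)$ | $p(t)$ |
|---|---|---|
| $t\le -t_0$ | $\sqrt{1-t^2}$ | $0$ |
| $-t_0\le t\le t_0$ | $t/2+\sqrt{\kappa+t^2/4}$ | $1/2+\kappa^2t/\sqrt{\kappa+t^2/4}$ |
| $t_0\le t\le1/\sqrt2$ | $t+\sqrt{1-t^2}$ | $1$ |
| $t\ge1/\sqrt2$ | $\sqrt2$ | $1$ |

**Theorem 3.1.** *Let $\nu_N=0$. The SSE $(\alpha,j)$ is almost surely unique, and in probability*
$$\alpha^\top A_j/L\to v(\tau),\qquad\|\alpha\|\to p(\tau),\qquad\|\alpha\|_\infty\to p(\tau).$$
*If $\tau<t_0$, the support size of $\alpha$ and the number of best responses to $\alpha$ tend to infinity in probability.*

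At $\tau=0$, the best pure commitment earns the maximum of $N$ independent standard normals. Mixing thus gains a factor $\sqrt\kappa\approx1.0987$. To collect this modest gain, the leader chooses a point where many best-response regions meet. The next theorem shows what this costs when the game is only predicted.

**Theorem 3.2.** *Let $\nu_N>0$ for all $N$.*

1. *If $\tau<t_0$, or if $\tau<1/\sqrt2$ and $\nu>0$, then $\ \mathcal U(\hat B)/L\to\tau\,p(\tau/\rho)$.*
2. *If $\tau>1/\sqrt2$, then $\ \mathcal U(\hat B)/L\to\sqrt2$.*

For example, at $\tau=0$ an error $\nu_N=2^{-N}$ removes all but a vanishing fraction of the value.

**Corollary 3.3.** *Fix $\tau<1/\sqrt2$. The limiting PTO utility is nonincreasing in $\rho\in(|\tau|,1)$. If $0<|\tau|<t_0$, it is strictly decreasing on $[|\tau|/t_0,1)$. It never exceeds $\max(\tau,0)$, which a strategy fixed in advance attains.*

At $\tau=0.2$, the limit is $0.2$ until $\rho\approx0.52$ and then falls to $0.153$ as $\rho\uparrow1$. With no error at all it is $1.203$. The non-monotonicity found in [1] therefore holds on average over games, along the family of statistically optimal predictors.

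The collapse does not depend on the predicted payoffs having Gaussian tails.

**Theorem 3.4.** *Let the leader observe independent matrices $A,\hat B$ with i.i.d. uniform $[0,1]$ entries. Let $B=\hat B+\nu_NW$, where $W$ is an independent standard Gaussian matrix and $0<\nu_N\le1$. Then $\limsup\,\mathcal U(\hat B)\le\frac12$, whereas $\sup_f\mathcal U(f)\to1$.*

## 4 Optimal End-to-End Predictions

### 4.1 Features of Fixed Quality

Algorithm 1 builds a commitment from a point of (1) at which the second constraint has some slack. It then edits $\hat B$ so that the Stackelberg solver returns this commitment.

**Algorithm 1.** *Input:* $A,X,\hat B$, a mass $q\in[0,1]$, a unit vector $u\in\mathbb R^2$, and integers $k,n$.

1. Set $S=u_1A+u_2X$. Let $(i_0,j)$ be the position of its largest entry.
2. Let $\alpha$ put mass $q$ on $i_0$, and mass $(1-q)/k$ on the row of each of the next $k$ largest entries of $S_j$. Let $I=\operatorname{supp}\alpha$.
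3. Cut the columns into consecutive blocks of size $n$, ignoring any remainder. Give each $i\in I$ its own block $G_i$ with $j\notin G_i$. Write $m_i(\beta)=\min_{l\in G_i}\beta^\top A_l$.
4. Let $C$ be one plus the largest absolute entry of $A$ and $\hat B$. Return the matrix $\tilde B$ that equals $\hat B$ except that, for all rows $r$, all $i\in I$ and all $l\in G_i$,
$$\tilde B_{rj}=C,\qquad\tilde B_{rl}=C+2|I|C\big(\alpha_i-\mathbf 1\{r=i\}\big)+m_i(\alpha)-A_{rl}.\tag{2}$$

**Theorem 4.1.** *We have $\sup_f\mathcal U(f)/L\to F(\tau,\sigma)$. The limit is the same if the leader may use any rule from $(A,X)$ to $\Delta$. For each $\varepsilon>0$, Algorithm 1 with suitable constant parameters earns at least $(F(\tau,\sigma)-\varepsilon)L$ for large $N$, and its mean squared error per entry is $\nu_N^2+O(\ln N/N)$. In the independent case,*
$$F(0,\sigma)=\big(1-c^2\sigma^2\big)^{-1/2}.$$

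Thus at $\tau=0$, two predictors whose mean squared errors differ by $O(\ln N/N)$ earn, respectively, nothing and nearly the optimum to leading order. Moreover, $F(0,\sigma)$ rises only from $1$ to $\sqrt\kappa$. Features of any fixed quality therefore secure at least a fraction $\kappa^{-1/2}>0.91$ of the perfect-knowledge value.

### 4.2 Features of Vanishing Quality

At $\tau=0$ and with no features at all, the leader earns $o(L)$. The transition between these two regimes takes place on a polynomial scale.

**Theorem 4.2.** *Let $\tau_N=0$, $\sigma_N\to0$ and $\sigma_N^2=N^{-\gamma+o(1)}$ with $\gamma\ge0$. Then*
$$\sup_f\mathcal U(f)/L\to\sqrt{\max(1-\gamma,0)} .$$

## 5 Conclusion

In large Gaussian games with independent payoffs, very weak features carry most of the value of commitment, while PTO loses that value even with nearly perfect ones. Two boundary cases of the PTO landscape remain open: $\tau=1/\sqrt2$, and $t_0\le\tau<1/\sqrt2$ with $\nu_N\to0$. It would also be useful to find the corresponding landscape for structured models such as security games.

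# Appendix

## Limitations

The results give leading terms without rates, and convergence may be slow. We report no experiments. Payoffs are independent across cells, the follower optimizes exactly, and the leader knows the joint law of features and state.

## A Proofs of Theoretical Results

Write $w_N=(\tau_N,\sigma_N)$ and $w=(\tau,\sigma)$. For random quantities, $o(1)$ is meant in probability. Since $\max|A_{ij}|/L$ has bounded second moment, bounds on $\alpha^\top A_J/L$ that hold whp pass to expectations up to $o(1)$.

We use two standard results from [15].

- *Gaussian concentration.* A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $r$ with probability at most $e^{-r^2/2}$.
- *Harris's inequality.* A nondecreasing and a nonincreasing bounded function of independent real variables have nonpositive covariance.

Let $g$ be standard Gaussian in $\mathbb R^N$, let $s\ge0$, and let $\beta\ge0$ satisfy $\|\beta\|_1\le1$. Since $\mathbb E(g_1-s)_+^2\le e^{-s^2/2}$,
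$$\langle\beta,g\rangle\le s+\|\beta\|\,\|(g-s)_+\|,\qquad\mathbb P\big(\|(g-s)_+\|>\sqrt Ne^{-s^2/4}+r\big)\le e^{-r^2/2}.\tag{3}$$

### A.1 Five lemmas

The first lemma describes the payoffs of all commitments simultaneously.

**Lemma A.1.** *Let $Z_{ij}$ be i.i.d. standard Gaussian vectors in $\mathbb R^d$, $d\in\{2,3\}$, and put $z_j(\alpha)=L^{-1}\sum_i\alpha_iZ_{ij}$. For each $\eta\in(0,1)$ there is a constant $K(\eta)$ such that the following hold whp.*

*(a) If $d=2$, the sum of $(\|Z_{ij}\|^2/L^2-1)_+$ along every row and every column is at most $1+\eta$. Moreover, $\|z_j(\alpha)\|\le1+c\|\alpha\|+\eta$ for all $j$ and all $\alpha\in\Delta$.*

*(b) For all $\beta\ge0$ with $\|\beta\|_1\le1$, at most $K(\eta)$ columns have $\|z_j(\beta)\|>\|\beta\|+\eta$.*

*(c) For all $\alpha\in\Delta$ and all unit vectors $u$, $\ \max_j\langle u,z_j(\alpha)\rangle\ge\|\alpha\|-\eta$.*

*Proof.* (a) The variable $\xi=\|Z_{ij}\|^2/2$ is standard exponential. For $0<\theta<1$,
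$$\mathbb Ee^{\theta(\xi-\ln N)_+}=1+\frac{\theta}{N(1-\theta)}.$$
So a given row or column violates the bound with probability at most $e^{\theta/(1-\theta)}N^{-\theta(1+\eta)}$. This is $o(1/N)$ for $\theta$ near $1$.

Now fix $j$ and put $e_i=(\|Z_{ij}\|/L-1)_+$. Then
$$2\|e\|_1+\|e\|^2\le1+\eta,\qquad\|z_j(\alpha)\|\le1+\langle\alpha,e\rangle.\tag{4}$$
The first inequality gives $(1+\|e\|)^2\le2+\eta$, so $\|e\|\le c+\eta$. Apply Cauchy–Schwarz to the second.

(b) Put $\varepsilon=\eta/5$ and $m=\lceil\varepsilon^{-2}\rceil$. Fix a finite set $\mathcal N$ of unit vectors with $\|z\|\le(1+\varepsilon)\max_{u\in\mathcal N}\langle u,z\rangle$ for all $z$. For $u\in\mathcal N$ and a set $T$ of $m$ columns, the vector with coordinates $g_i=m^{-1/2}\sum_{j\in T}\langle u,Z_{ij}\rangle$ is standard Gaussian.

Take $s=\varepsilon\sqrt mL$ in (3), so that $\sqrt Ne^{-s^2/4}\le1$. Then $\|(g-s)_+\|\le(1+\varepsilon)\sqrt mL$ except with probability at most $N^{-(1+\varepsilon)^2m+o(1)}$. There are $O(N^m)$ pairs $(u,T)$. Hence whp, for all $u$, $T$ and $\beta$,
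$$\frac1m\sum_{j\in T}\langle u,z_j(\beta)\rangle\le\varepsilon+(1+\varepsilon)\|\beta\|.$$
For each $u$ and $\beta$, fewer than $m$ columns can therefore exceed the right side. All but $m|\mathcal N|$ columns satisfy $\|z_j(\beta)\|\le(1+\varepsilon)(\varepsilon+(1+\varepsilon)\|\beta\|)\le\|\beta\|+\eta$.

(c) Put $\varepsilon=\eta/6$ and $h=\lceil\varepsilon^{-2}\rceil$. Fix a finite $\varepsilon$-net of the unit sphere of $\mathbb R^{h\times d}$. For a set $H$ of $h$ rows, let $Z_{Hj}=(Z_{ij})_{i\in H}$. For a net point $y$, the event $\|Z_{Hj}-(1-\varepsilon)Ly\|\le1$ has probability at least $N^{-(1-\varepsilon)^2-o(1)}\ge N^{-1+\varepsilon}$. By the Chernoff bound, more than $K(\varepsilon)$ columns satisfy it, except with probability at most $e^{-N^\varepsilon/8}$. So whp this is true for all $(H,y)$.

Given $\alpha$, let $H$ index its $h$ largest coordinates, and write $\alpha=\alpha_H+\beta$. Then $\|\beta\|^2\le\|\beta\|_\infty\le1/h\le\varepsilon^2$. Choose a net point $y$ within $\varepsilon$ of $y_0=\alpha_Hu^\top/\|\alpha_H\|$. By (b), one of the columns just found has $\|z_j(\beta)\|\le2\varepsilon$. It also has $\|Z_{Hj}/L-y_0\|\le3\varepsilon$. Therefore
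$$\langle u,z_j(\alpha)\rangle\ge(1-3\varepsilon)\|\alpha_H\|-2\varepsilon\ge\|\alpha\|-\eta.\qquad\square$$

From now on, $z_j=(\alpha^\top A_j,\alpha^\top X_j)/L$. The next lemma locates the true response. It does not need $\sigma>0$.

**Lemma A.2.** *Let $\alpha\in\Delta$ be a function of $(A,X)$, let $J$ be a best response under $B$, and fix $\eta\in(0,1)$. Put $q=\|\alpha\|$ and $\mathcal O=\{j:\|z_j\|>q+\eta\}$. Whp $|\mathcal O|\le K(\eta)$ and:*

*(a) every column outside $\mathcal O$ pays the follower at most $(q+2\eta)L$;*

*(b) if $J\notin\mathcal O$, then $|\alpha^\top A_J/L-\tau_Nq|\le4\sqrt\eta$;*

*(c) if $J\in\mathcal O$, then $\langle w_N,z_J\rangle\ge q-2\eta$.*

*Proof.* The bound on $|\mathcal O|$ is Lemma A.1(b). Given $(A,X)$, the variables $g_j=\alpha^\top W_j/q$ are i.i.d. standard normal. Put $\zeta_j=(z_j,qg_j/L)\in\mathbb R^3$, and let $\bar w=(w_N,\nu_N)$, a unit vector. Column $j$ pays the follower $L\langle\bar w,\zeta_j\rangle$.

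Let $M$ count the columns with $\|\zeta_j\|>q+\eta$, and let $\mu=\mathbb E[M\mid A,X]$. By Lemma A.1(b) with $d=3$, whp $M\le K:=K(\eta)$. Conditionally, $M$ is a sum of independent indicators. When $\mu\ge2K+8$, Chebyshev's inequality gives $\mathbb P(M\le K\mid A,X)\le4/\mu\le1/2$. Hence $\mathbb P(\mu\ge2K+8)\le2\,\mathbb P(M>K)\to0$.

For $j\notin\mathcal O$, the events $\|\zeta_j\|>q+\eta$ and $\|\zeta_j\|>q+2\eta$ read $|g_j|>s$ and $|g_j|>s'$, where $s\ge0$ and $s'^2-s^2\ge\eta^2L^2$. The function $e^{s^2/2}\,\mathbb P(|g_j|>s)$ decreases on $[0,\infty)$, so the second event is at most $N^{-\eta^2}$ times as likely as the first. The second events thus have total conditional probability at most $\mu N^{-\eta^2}$. So whp $\|\zeta_j\|\le q+2\eta$ for all $j\notin\mathcal O$, which gives (a).

By Lemma A.1(c) with $d=3$, whp $\langle\bar w,\zeta_J\rangle\ge q-\eta$. If $J\notin\mathcal O$, then
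$$\|\zeta_J-q\bar w\|^2\le(q+2\eta)^2-2q(q-\eta)+q^2\le10\eta,$$
and the first coordinate gives (b). Finally, $\mathcal O$ is determined by $(A,X)$ and has bounded size whp. So whp $|g_j|\le\eta L$ on $\mathcal O$, which gives (c). $\square$

**Lemma A.3.** *Fix $q$ and $u$ with $u_1>0$ and $\langle w_N,u\rangle>0$ for large $N$. Let either $k$ be constant and $x=0$, or $k=\lceil N^x\rceil$ with $0<x<1$. Put $R=\sqrt2q+(1-q)\sqrt{1-x}$. For each $\varepsilon>0$, the pair $(\alpha,j)$ of Algorithm 1 satisfies whp*
$$\frac{\alpha^\top A_j}{L}\ge u_1(R-\varepsilon)-\varepsilon,\qquad\frac{\alpha^\top B_j}{L}\ge\langle w_N,u\rangle(R-\varepsilon)-\varepsilon\|\alpha\|,\qquad\max_{l\ne j}\frac{\alpha^\top B_l}{L}\le\|\alpha\|.$$

*Proof.* Whp $S_{i_0j}\ge(\sqrt2-\varepsilon)L$. An entry of $S$ exceeds $(\sqrt{1-x}-\varepsilon)L$ with probability at least $N^{-1+x+\varepsilon'}$ for some $\varepsilon'>0$. By the Chernoff bound, whp every column has more than $k$ such entries. Thus $\alpha^\top S_j\ge(R-\varepsilon)L$.

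Each of $A-u_1S$ and $B-\langle w_N,u\rangle S$ is independent of $S$ and has i.i.d. centered Gaussian entries of variance at most $1$. Given $S$, its contribution to the payoff at $(\alpha,j)$ is centered normal with variance at most $\|\alpha\|^2$. This proves the first two bounds.

For the third, let $\alpha^{(a)}$ be the strategy that steps 1 and 2 would build from column $a$ alone. Fix $l\ne a$. If $j=a$, then column $a$ holds the largest entry of $S$ outside column $l$, an event of probability $1/(N-1)$. This event and $\alpha^{(a)}$ are jointly independent of $B_l$. Summing over $(a,l)$ bounds the failure probability by $N\,\mathbb P(g_1>L)\le1/L$. $\square$

**Lemma A.4.** *Suppose that, for each $i\in I$, every row of $A$ has average less than $\alpha^\top A_j$ over $G_i$. Then $\alpha$ is the unique optimal commitment in the game $(A,\tilde B)$ given by (2).*

*Proof.* Against $\beta\in\Delta$, column $j$ pays the follower $C$, and the unedited columns pay less. The best columns in $G_i$ pay
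$$C+2|I|C(\alpha_i-\beta_i)+m_i(\alpha)-m_i(\beta),$$
and they give the leader $m_i(\beta)$. So $j$ is a best response to $\alpha$.

If $\beta\ne\alpha$, some $i\in I$ has $2|I|(\alpha_i-\beta_i)\ge\|\alpha-\beta\|_1$. Also $|m_i(\alpha)-m_i(\beta)|\le(C-1)\|\alpha-\beta\|_1$. Hence this block beats $j$, and every best response gives the leader $m_{i'}(\beta)$ for some $i'\in I$. A minimum over a block is at most the average, which is less than $\alpha^\top A_j$. $\square$

In the Gaussian game, a union bound shows that whp all row averages over all blocks are at most $2L/\sqrt n$. So whenever $\alpha^\top A_j/L$ is whp above a positive constant, Lemma A.4 applies whp with a large constant $n$.

**Lemma A.5.** *Suppose that $A$ has a density given $\hat B$. Almost surely the SSE $(\alpha,\hat\jmath)$ of $(A,\hat B)$ is unique, and the set $T$ of predicted best responses to $\alpha$ has $|T|\ge|\operatorname{supp}\alpha|$. If $B=\hat B+\nu_NW$ with $\nu_N>0$, then $\mathbb P(J=j\mid A,\hat B)\le1/|T|$ for every $j$.*

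*Proof.* Uniqueness follows as in [6, Lemma 5.1]. Given $\hat B$, there are finitely many pairs consisting of a column and a vertex of its best-response region, and almost surely their values are distinct. In particular, $\alpha$ is a vertex. At least $N-1$ inequalities are tight there, so $(N-|\operatorname{supp}\alpha|)+(|T|-1)\ge N-1$.

Given $(A,\hat B)$, the follower's payoffs are the predicted ones plus i.i.d. continuous noise. Let $l\in T$. If $j$ is the true best response, exchanging the noises of $j$ and $l$ makes $l$ the true best response. Hence $j$ is no more likely than any member of $T$. $\square$

### A.2 The value of program (1)

**Claim A.6.** *Let $F=F(\tau,\sigma)$ and $\varepsilon>0$. For every sequence of rules $\alpha(A,X)$, whp $\alpha^\top A_J\le(F+\varepsilon)L$. This also holds when $\sigma=0$. If $\sigma>0$, then $F>0$, and there are constants $q,u,k$ for which the strategy of Algorithm 1 has $J=j$ and $\alpha^\top A_j\ge(F-\varepsilon)L$ whp.*

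*Proof.* The point $(q,z)=(0,(1,0))$ is feasible when $\tau\ge0$, and the origin always is. So $F\ge\max(\tau,0)$. Apply Lemma A.2. If $J\notin\mathcal O$, the leader earns at most $(F+4\sqrt\eta+o(1))L$. If $J\in\mathcal O$, Lemmas A.1(a) and A.2(c) show that $(\|\alpha\|,z_J)$ satisfies the constraints of (1) up to $3\eta$. By compactness, the value of the relaxed program tends to $F$ as $\eta\to0$. This proves the upper bound.

Now let $\sigma>0$. The point $(0,(\sigma,-\tau)/\rho)$ is feasible, so $F>0$. Mixing an optimum with a little of $(0,w/\rho)$ gives a feasible $(q,z)$ with $\langle w,z\rangle>q$ and $z_1>\max(0,F-\varepsilon)$. Put $u=z/\|z\|$. Then $(1+cq)u_1\ge z_1$, and we can choose $k$ with
$$(1+cq)\langle w,u\rangle>q+k^{-1/2}\ge\|\alpha\|.$$
Apply Lemma A.3 with $x=0$, so that $R=1+cq$, and with a small enough tolerance. $\square$

### A.3 Proofs for Section 3

**Proof of Theorem 3.1.**

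*Step 1: Solving (1).* Here $w$ is a unit vector. Without its second constraint, (1) has the unique maximizer $(1,(\sqrt2,0))$. This point is feasible exactly when $\tau\ge1/\sqrt2$.

For $\tau<1/\sqrt2$, convexity therefore forces $\langle w,z\rangle=q$ at every maximizer. Given $q$, the unique best point is then
$$z=qw+\sqrt{(1+cq)^2-q^2}\;(\sigma,-\tau).$$
We use the identities $1-c^2=2c=1/\kappa$ and $\kappa^2-\kappa=1/4$. Substituting $q=1/2+\kappa y$ with $|y|\le c$ gives
$$z_1=\tau/2+\tau\kappa y+\sigma\sqrt\kappa\,\sqrt{1-y^2}.$$
This is strictly concave in $y$, with derivative $\kappa(\tau\mp\sigma c)$ at $y=\pm c$. Since $c=\tan(\pi/8)$, the maximum is at $q=0$ for $\tau\le-t_0$ and at $q=1$ for $\tau\ge t_0$. In between, Cauchy–Schwarz places it at $y=\tau\kappa/\sqrt{\kappa+\tau^2/4}$.

In every case (1) has a unique maximizer $(p(\tau),z^*)$, and
$$z_1^*=v(\tau),\qquad\|z^*\|=1+cp(\tau),\qquad\langle w,z^*\rangle=\max(1,\sqrt2\tau)\ \text{ if }\tau\ge t_0.\tag{5}$$

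*Step 2: Convergence.* The SSE is unique by Lemma A.5. By Lemma A.1(a,c), the point $(\|\alpha\|,z_j)$ is feasible up to $o(1)$. By Claim A.6, its value is at least $v(\tau)-o(1)$. Compactness and uniqueness of the maximizer give
$$(\|\alpha\|,z_j)\to(p(\tau),z^*)\quad\text{in probability}.\tag{6}$$

*Step 3: Shape.* Write $p=p(\tau)$. If $p=0$, then $\|\alpha\|_\infty\le\|\alpha\|\to0$. If $p>0$, then (4)–(6) give $\langle\alpha,e\rangle\ge cp-o(1)$, and hence $\|e\|\ge c-o(1)$. By (4), $2\|e\|_1\le1-c^2+o(1)=2c+o(1)$. Therefore
$$\|\alpha\|_\infty\ge\langle\alpha,e\rangle/\|e\|_1\ge p-o(1).$$
So $\|\alpha\|_\infty\to p$ in both cases.

The coordinates other than the largest have total mass $1-p+o(1)$ and Euclidean norm $o(1)$. If $\tau<t_0$, then $p<1$, and the support size diverges by Cauchy–Schwarz. Lemma A.5 gives the same for the number of best responses. $\square$

**Proof of Theorem 3.2.** The game $(A,\hat B/\rho_N)$ is a Gaussian game with no error and limiting correlation $t=\tau/\rho\in(-1,1)$. It has the same SSE $(\alpha,\hat\jmath)$ as $(A,\hat B)$. So Theorem 3.1, (5) and (6) apply with $t$ and $w/\rho$ in place of $\tau$ and $w$. In particular, $\|\alpha\|\to p(t)$.

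*Part 1.* By Lemma A.2(b), it suffices to show that whp $J\notin\mathcal O$, for each small fixed $\eta$.

If $t<t_0$, the number $|T|$ of predicted best responses diverges. Lemma A.5 gives $\mathbb P(J\in\mathcal O\mid A,X)\le|\mathcal O|/|T|\to0$ in probability.

If $t\ge t_0$, the hypotheses force $\rho<1$. Since $\hat\jmath$ is a predicted best response,
$$\langle w_N,z_J\rangle\le\langle w_N,z_{\hat\jmath}\rangle\to\max(\rho,\sqrt2\tau)<1=p(t).$$
For small $\eta$, Lemma A.2(c) excludes $J\in\mathcal O$.

*Part 2.* Here $t>1/\sqrt2$. So $\alpha$ puts mass $1-o(1)$ on one row $i_0$, and $z_{\hat\jmath}\to(\sqrt2,0)$. Uniformly in $j$, we have $z_j=(A_{i_0j},X_{i_0j})/L+o(1)$. The row bound of Lemma A.1(a) then gives $\|z_j\|\le1+o(1)$ for all $j\ne\hat\jmath$, so whp $\mathcal O\subseteq\{\hat\jmath\}$.

Column $\hat\jmath$ is chosen independently of $W$, so it pays the follower $(\sqrt2\tau+o(1))L$. For small $\eta$, this exceeds the bound of Lemma A.2(a). Hence whp $J=\hat\jmath$, and the leader earns $(\sqrt2+o(1))L$. $\square$

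**Proof of Corollary 3.3.** The function $p$ is nondecreasing, and strictly increasing on $[-t_0,t_0]$. As $\rho$ grows, $\tau/\rho$ falls if $\tau>0$ and rises if $\tau<0$. This gives the monotonicity of $\tau p(\tau/\rho)$, and $0\le p\le1$ gives the bound. Since $\mathbb E[A\mid B]=\tau_NB$, a fixed strategy $\alpha$ earns $(\tau\|\alpha\|+o(1))L$. Take $\alpha$ pure if $\tau>0$ and uniform otherwise. $\square$

**Proof of Theorem 3.4.** Put $a_{ij}=1-A_{ij}$, $b_{ij}=1-\hat B_{ij}$ and $n=\lceil\ln^2N\rceil$. Fix an integer $k\ge1$, and set $\varepsilon=1/(12k)$ and $D=N^{-3/2+\varepsilon}$.

*Step 1: Whp the predicted value is at least $1-D$.* Whp some cell $(i_0,j)$ has $a\le D/2$ and $b\le N^{-1/2}$. Whp every column has $n$ cells with $a\le N^{-1+\varepsilon}/20$ and $b\le1/10$. For each column, select the first $n$ such rows. By Hoeffding's inequality and a union bound over pairs of columns, whp every other column has average $b$ at least $1/4$ on these rows.

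Spread mass $10N^{-1/2}$ evenly on the rows selected for $j$, and put the rest on $i_0$. The weighted average of $b$ is at most $2N^{-1/2}$ in column $j$ and at least $2.5N^{-1/2}$ elsewhere. So $j$ is the predicted best response, and it gives the leader at least $1-D$.

*Step 2: Whp the predicted SSE has support larger than $k$.* Whp the following hold for all nonempty sets $H$ of at most $k$ rows.

- (i) Every column $j$ has $\prod_{i\in H}a_{ij}b_{ij}\ge N^{-|H|-1-\varepsilon}$.
- (ii) For each $y\in(0,1]^H$ with $\prod_iy_i\ge N^{-1+\varepsilon}$, some column $l$ has $b_{il}<y_i$ for all $i\in H$.

For (i), apply Markov's inequality to the $(-\theta)$-th power of the product, with $\theta<1$ near $1$, and take a union bound. For (ii), round each $y_i$ down to a power of two. This leaves $O(\ln^kN)$ boxes for each $H$, and each is empty with probability at most $\exp(-2^{-k}N^\varepsilon)$.

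Suppose that the SSE $(\alpha,j)$ has support size at most $k$. Let $h=\sum_i\alpha_ib_{ij}\in(0,1)$ and $H=\{i:k\alpha_i>h\}$. Choose $i_1$ with $\alpha_{i_1}\ge1/k$, so that $i_1\in H$.

Since $j$ is a best response, no column $l$ has $b_{il}<\min(1,h/(k\alpha_i))$ on the whole support. By (ii), $\prod_{i\in H}h/(k\alpha_i)<N^{-1+\varepsilon}$. Since $b_{ij}\le h/\alpha_i$, property (i) gives
$$\prod_{i\in H}(Na_{ij})\ge k^{-k}N^{-2\varepsilon}.$$

On the other hand, Step 1 gives $a_{ij}\le D/\alpha_i$, so $Na_{i_1j}\le kN^{-1/2+\varepsilon}$. Applying (i) to $\{i_1\}$ yields $h\ge b_{i_1j}/k\ge k^{-2}N^{-1/2-2\varepsilon}$. Hence $Na_{ij}\le NDk/h\le k^3N^{3\varepsilon}$ for all $i\in H$. The product above is therefore at most $k^{3k}N^{-1/2+3k\varepsilon}$. Since $(3k+2)\varepsilon<1/2$, this is a contradiction for large $N$.

*Step 3: Unintended responses pay at most $1/2$ on average.* Let $V_j$ be the maximum of $\beta^\top A_j$ over the predicted best-response region of $j$, with $V_j=-\infty$ if the region is empty. Let $\alpha^{(j)}$ attain it. Both depend only on $(A_j,\hat B)$. Let $\hat\jmath$ be the SSE column.

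Fix $l\ne j$ and condition on everything except $A_l$. The indicator of $\{\hat\jmath=j,\ J=l\}$ is almost surely a constant times $\mathbf 1\{V_l<V_j\}$, which is nonincreasing in $A_l$. The function $\langle\alpha^{(j)},A_l\rangle-1/2$ is nondecreasing with mean zero. By Harris's inequality, their product has nonpositive mean. Summing over $l\ne j$ and using Lemma A.5,
$$\mathcal U(\hat B)\le\tfrac12+\tfrac12\,\mathbb P(J=\hat\jmath)\le\tfrac12+\tfrac1{2k}+o(1).$$
Now let $k\to\infty$.

*Step 4: A good predictor.* Fix $\delta\in(0,1/10)$. Whp column $1$ has $n$ rows with $a,b\le\delta$. Let $\alpha$ be uniform on the first $n$ of them. Whp $\alpha^\top\hat B_l\le0.6$ for all $l\ne1$, and $\max_l|\alpha^\top W_l|\le2L/\sqrt n\to0$. So $J=1$, and the leader earns at least $1-\delta$. Whp all row averages of $A$ over consecutive blocks of size $n$ are at most $0.6$. By Lemma A.4, the prediction (2) induces $\alpha$. $\square$

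### A.4 Proofs for Section 4

**Proof of Theorem 4.1.** Claim A.6 gives the limit for arbitrary rules, and every predictor defines such a rule. By Lemma A.4 and the observation after it, the prediction $\tilde B$ whp induces the near-optimal strategy of Claim A.6.

The matrices $\tilde B$ and $\hat B$ differ in at most $(k+1)n+1$ columns, by $O(C)$ per entry, and $\mathbb EC^2=O(\ln N)$. Since $B-\hat B$ is centered and independent of $(A,X)$, the mean squared error per entry is $\nu_N^2+O(\ln N/N)$.

For $\tau=0$, we take $z_2=q/\sigma$ and maximize $z_1^2=(1+cq)^2-q^2/\sigma^2$. The maximum is $1/(1-c^2\sigma^2)$, attained at $q=c\sigma^2/(1-c^2\sigma^2)\le1/2$. $\square$

**Proof of Theorem 4.2.**

*Lower bound.* Let $\gamma<x<1$. Run Algorithm 1 with $q=0$, $k=\lceil N^x\rceil$ and a fixed $u$ with $u_1,u_2>0$. Then $\|\alpha\|=k^{-1/2}=o(\sigma_N)$ and $\langle w_N,u\rangle=\sigma_Nu_2$. By Lemma A.3, whp $J=j$ and the leader earns at least $(u_1\sqrt{1-x}-o(1))L$. There are enough blocks for Lemma A.4, because $k=o(N)$. Let $u_1\uparrow1$ and $x\downarrow\gamma$.

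For $\gamma\ge1$, use the predictor $f\equiv0$. Then $\alpha$ depends only on $A$, and $J$ is uniform given $A$. All row averages of $A$ are uniformly $o(1)$, so the utility is $o(L)$.

*Upper bound.* For $\gamma=0$, use Claim A.6 and $F(0,0)=1$. Otherwise fix $0<x<x'<\min(\gamma,1)$ and any sequence of rules $\alpha(A,X)$. We split according to the size of $\|\alpha\|$.

Suppose $\|\alpha\|^2\le N^{-x'}$. By (3) with $s=\sqrt{1-x}\,L$ and $r=2L$, whp every column satisfies
$$\alpha^\top A_j\le\sqrt{1-x}\,L+\|\alpha\|\,(N^{x/2}+2L)=\sqrt{1-x}\,L+o(1).$$

Suppose $\|\alpha\|^2>N^{-x'}$. In the notation of Lemma A.2, the follower maximizes $\nu_Ng_j+\sigma_N\alpha^\top X_j/\|\alpha\|$. Whp the second term has absolute value at most $2L\sigma_NN^{x'/2}=o(1)$ for all $j$. Whp $\max_jg_j\ge L/2$, while $g_j\le L/4$ on $\mathcal O$. So $J\notin\mathcal O$, and Lemma A.2(b) gives $\alpha^\top A_J\le4\sqrt\eta\,L$.

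Letting $\eta\downarrow0$ and $x\uparrow\min(\gamma,1)$ completes the proof. $\square$
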